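# Greedy BPE on $q$ Letters Saves at Least Half of the Optimum at Budgets $k\ge Cq^2$, Which Is Tight for $k=o(q^3)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baliga, Xie and Byju proved that $k$ greedy merges of Byte-Pair Encoding (BPE), ranked by replacement counts, save at least $c_\infty=\frac12(1-e^{-2})\approx0.4323$ of what the best $k$ merges save. They left open how close to $c_\infty$ greedy can be driven when the budget is large relative to the alphabet size $q$. We show that $c_\infty$ can be approached exactly when $k\le(\frac12+o(1))q^2$ on corpora of many words, and exactly when $k\le(\frac25+o(1))q^2$ on single strings. At larger budgets a second exact constant appears. For $k\ge9(q^2+q)$ every run saves at least half of the optimum, and from there up to $k=q^3$ the worst case is $\frac12+\Theta(k/q^3)$. These two statements also hold for overlapping counts, with $650$ in place of $9$. Finally, for $k=q^\alpha$ with $\alpha\ge64$ fixed and $q\to\infty$, the worst case on corpora is $1-2/\alpha+O(\alpha^{-3/2})$.

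## 1 Introduction

Many language models obtain their vocabulary from BPE. The trainer takes a corpus written in $q$ letters and, $k$ times over, fuses a most frequent pair of neighbouring tokens. Its *saving* is the number of tokens by which the corpus shrinks. In byte-level models $q$ stays at $256$ while $k$ reaches hundreds of thousands, so the budget can exceed the number of letter pairs.

**The question.** Kozma and Voderholzer [4] compare greedy's saving $\mathrm{BPE}$ with the largest saving $\mathrm{OPT}$ of $k$ partial merges. They constructed inputs whose ratio tends to $c_\infty$, and asked whether small alphabets allow better guarantees. Baliga, Xie and Byju [2] proved that $c_\infty$ is the exact worst case when pairs are ranked by the replacements they make. Their near-worst inputs fit a byte alphabet only for $k<16{,}641$, and they leave larger budgets open.

Let $\rho(k,q)$ be the infimum of $\mathrm{BPE}/\mathrm{OPT}$ for this rule, over all corpora on $q$ letters and all tie-breaking. Let $\rho^{\rm str}(k,q)$ be the infimum over single strings. Put $Q=q^2+q$.

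**Main result.** We find where the constant $c_\infty$ stops being the truth, and which constant follows it.

> **Main theorem** (Theorems 6 and 8). If $k\ge9Q$, every greedy run with replacement counts on every $q$-letter corpus has $\mathrm{BPE}\ge\frac12\mathrm{OPT}$. For $9Q\le k\le q^3$, both $\rho(k,q)$ and $\rho^{\rm str}(k,q)$ equal $\frac12+\Theta(k/q^3)$.
>
> **The critical budget** (Theorem 10). Let $k,q\to\infty$ with $k/q^2\to\lambda$. Then $\rho(k,q)\to c_\infty$ if and only if $\lambda\le\frac12$, and $\rho^{\rm str}(k,q)\to c_\infty$ if and only if $\lambda\le\frac25$.

Table 1 collects the results.

| Budget | Worst ratio on corpora | Counts | Where |
|---|---|---|---|
| $k\sim\lambda q^2$, $\lambda\le\frac12$ | tends to $c_\infty$ | replacement | Theorem 10 |
| $k\sim\lambda q^2$, $\frac12<\lambda<2$ | between $c_\infty$ and $\frac12$, bounded away from both | replacement | Proposition 9, Theorem 10 |
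| $k\ge2Q,\ 3Q,\ 4Q$ | at least $0.461,\ 0.475,\ 0.485$ | replacement | Theorem 6 |
| $9Q\le k\le q^3$ | $\frac12+\Theta(k/q^3)$ | replacement | Theorem 8 |
| $650Q\le k\le q^3$ | $\frac12+\Theta(k/q^3)$ | overlapping | Theorem 11 |
| $k=\lfloor q^\alpha\rfloor$, $\alpha\ge64$ | $1-2/\alpha+O(\alpha^{-3/2})$ | both | Theorem 12 |

*Table 1. Results. The first two rows and the last concern $q\to\infty$.*

**What this means for byte-level trainers.** With replacement counts, the worst ratio on byte corpora at $k=32{,}768$ lies between $0.4323$ and $0.4356$. At that size the guarantee of [2] can hardly be improved. From $k=197{,}376$ on the ratio is at least $0.475$, and from $k=592{,}128$ on it is at least $\frac12$.

Deployed trainers count overlapping occurrences. On large alphabets their rule has a strictly worse constant [2, Proposition 20]. For $q^2\ll k\ll q^3$ we show that the two rules have the same constant.

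**Relation to earlier preprints.** The best alphabet-dependent guarantee we know of is [1, Theorem 5(b)]. For both rules and every integer $M\ge2$ it gives
$$\mathrm{OPT}\le\Bigl(\frac{M+1}{M-1}+\frac{2N_M}k\Bigr)\mathrm{BPE},\tag{1}$$
where $N_M<2q^M$ is the number of distinct factors of lengths $2$ to $M$. In the worst case, (1) improves on $c_\infty$ only once $k$ has order $q^3$. We reach $\frac12$ at order $q^2$, which is the right order. Theorem 12 shows that the loss of about $2/M$ in (1) is also sharp.

**Roadmap.** Section 2 describes the ideas, Section 3 fixes notation, and Section 4 tries the simplest form of the argument. Section 5 proves the guarantee and Section 6 its tightness. Section 7 locates the critical budget. Sections 8 and 9 treat overlapping counts and larger budgets. Two secondary constructions are in the appendices.

## 2 Technical overview

**Why one half.** Write a text in blocks of three letters. The optimum needs only $O(q^2)$ merges to make each block a token, and saves two per block. Greedy can be made to merge across the block boundaries, which saves one per block. Its remaining pairs then spell $\Theta(q^3)$ different trigrams. All of them are rare, so $o(q^3)$ further merges achieve almost nothing.

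**Why not less.** Follow the short pairs of greedy's tokens that lie inside optimal tokens. They fall into at most $Q$ classes of length two, $2k$ of length three and $3k$ of length four. A class is never larger than greedy's current score, so a large class must lose members while the score is still high. We therefore charge each loss a price that increases with the score. With suitable prices, every step pays for its damage out of twice its gain and has a surplus left. For $k\ge9Q$ the surpluses cover everything the classes leave unpaid.

**The critical budget.** Near $c_\infty$, the shadow inequality of [2] is almost tight throughout the run. We show that greedy must then merge about $k$ letter pairs, while the optimum uses about $k$ others. A single string needs $k/2$ more for the boundaries that neither of them erases.

## 3 Model and notation

**Corpora and merges.** A *corpus* is a finite list of words, with repetitions allowed. A *string* is a corpus of one word. A *cut* is a boundary between consecutive letters of a word. Initially every letter is a token.

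A merge of $(X,Y)$ replaces disjoint occurrences of $XY$ by a fresh symbol, and each replacement erases one cut. A *full* merge scans each word from left to right. A *partial* merge takes any disjoint set of occurrences.

A *dimer* is a two-letter token. The *length* of a pair of adjacent tokens is the number of letters it covers. A cut is *intact* while both neighbouring letters are tokens. The pair joined by a replacement is its *centre*, and the two neighbouring pairs are its *sides*.

**Greedy.** Each step fully merges a pair of largest *score*, with arbitrary ties. The score is the number of replacements, unless we specify *overlapping counts*, where it is the number of occurrences. Let $r_j$ be the largest score before step $j$ and $g_j$ the gain of that step. Put $G_i=g_1+\dots+g_i$, $G=G_k$ and $\mu=r_{k+1}$. A *self step* merges a pair $(X,X)$.

**Lemma 1** ([2, Lemmas 1, 2, 5 and Appendix E]).

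(a) The replacement count of a pair is its largest number of disjoint occurrences. Thus $g_j=r_j$, except that a self step under overlapping counts has only $g_j\ge r_j/2$.

(b) Under both rules $r_1\ge\dots\ge r_{k+1}$, and a merged pair never occurs again.

(c) (Isolation.) After any full merges, the tokens between two token boundaries are those that the same merges produce on that factor alone.

**The optimum.** Fix an optimal sequence of $k$ partial merges, with saving $U=\mathrm{OPT}>0$. Its replacements are the *nodes* of a forest. The *label* of a node is the merge that made it, and its *junction* is the cut it erased. Nodes of one label are disjoint and have identical labelled subtrees. An interval of positions, or a pair covering it, is *internal* if all cuts inside it are junctions.

**Lemma 2.**

(a) During a greedy run, each word is spelled by at most one pair of adjacent symbols.

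(b) The internal intervals of length $\ell\ge2$ fall into *sites*, at most $\ell-1$ per label. A site has one interval in each node of its label. These intervals are disjoint and spell the same word.

*Proof.* (a) By isolation, such a pair is a two-token state of the run on that word alone. That run has at most one such state.

(b) The lowest node containing an internal interval has its junction inside the interval. Group the intervals by the label of this node and the offset of the junction. ∎

## 4 Warm-up: constant weights, and why they fail

Give each internal pair of greedy's tokens weight $1$ if its length is two, and $\frac12$ if its length is three. The total starts at $U$, and a replacement lowers it by at most $2$. For example, inside an optimal token, $\mathtt{x\,a\,b\,y}\to\mathtt{x\,[ab]\,y}$ takes it from $3$ to $1$. By Lemma 2 the final total is at most $(Q+k)\mu$, so
$$U\le2G+(Q+k)\mu .$$
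With $k\mu\le G$, this gives a ratio of only about $\frac13$.

To remove the last term, every step must have something left over. Two kinds of replacement stand in the way.

- Merging $\mathtt{[ab]\,y}$ in $\mathtt{x\,[ab]\,y\,[cd]}$ destroys weight $\frac32$, which leaves too little at low scores. We will discount losses at low scores.
- The same merge in $\mathtt{x\,[ab]\,y\,z}$ destroys weight $2$, which leaves nothing. We will give a small weight to the two pairs of length four that it creates.

## 5 The price argument

For parameters $0<v\le\frac12$ and $w\ge0$ put
$$u=\tfrac23(1+v),\qquad A(t)=2-2(1-\tfrac32t)^{1/3},\qquad z=(1-\tfrac32v)^{-2/3},$$
$$\gamma=2-A(v),\qquad\kappa=2-2v+2w-u,\qquad B=A(v)+2wz+\gamma\ln\frac{2-3v}\kappa .$$
Call $(v,w)$ *admissible* if $\kappa>0$, $B\ge2$ and $z(v-2w)\ge A(v)$. Then $2w<v$ and $2v\le u$.

**Theorem 3 (price inequality).** For admissible $(v,w)$, every greedy run with replacement counts satisfies
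$$uU\le2G-(Ek-BQ)\,\mu,\qquad\text{where }E=2-2A(v)-3A(w).$$

If $\mu=0$, every word is one token and the claim is immediate. In Sections 5.1–5.3 we measure all counts in units of $\mu$, so that $r_j\ge1$.

### 5.1 Items and prices

An *item* is an internal pair of greedy's tokens that has length $\ell\in\{2,3,4\}$ and contains a single-letter token. Its *weight* is $\omega_2=u$, $\omega_3=v$ or $\omega_4=w$. It *dies* when one of its tokens is merged. The initial items are the $U$ pairs of letters at the junctions.

Group the items of the whole run into *classes* by their pair of symbols. Split each class of two equal letters into two by parity of position, and keep all $Q$ classes of length two, even empty ones. By Lemma 2 there are at most $2k$ classes of length three and $3k$ of length four.

The items of a class are born together, either initially or when their longer symbol is created. They are disjoint. So a class has size at most $r_j$ before step $j$, and at most $1$ at the end.

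Let $p(r)=\frac23(1-r^{-3/2})$ for $r\ge1$, and $p(r)=0$ for $r<1$. Then $p(z)=v$. A death at score $r$ has *price* $p_\ell(r)$, where
$$p_4=\min(p,w),\qquad p_3=\min(p,v),\qquad p_2(r)=\begin{cases}p(r),&r<z,\\ \min\{u,\ 2-2v+2w-\gamma/r\},&r\ge z.\end{cases}$$
Since $\gamma/z=2-3v$, we have $p_2(z)=v+2w$, and $p_2$ reaches $u$ at $z'=\gamma/\kappa\ge z$. Each $p_\ell$ is nondecreasing, vanishes on $[0,1]$, and eventually equals $\omega_\ell$.

Put $R_\ell(r)=\int_0^r(p_\ell(r)-p_\ell(y))\,dy$, and define $R$ from $p$ in the same way. For $r\ge1$, integration gives
$$R(r)=2-2r^{-1/2},\qquad 3r\,p(r)-R(r)=2r-2.\tag{2}$$
Hence $R_3(r)=A(v)$ for $r\ge z$, and $R_4(\infty)=A(w)$. On $[z,z']$ we have $R_2(r)=A(v)+2wz+\gamma\ln(r/z)$, and beyond $z'$ we have $R_2=B$.

The *cost* $C_j$ of step $j$ is the total price of its deaths, minus the total weight of its births, minus a *refund*. The refund is $R_\ell(r_j)$ if the merged pair belongs to a class of length $\ell$, and zero otherwise.

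### 5.2 What a class leaves unpaid

**Lemma 4.** Under either ranking rule, $uU\le\sum_jC_j+BQ+(2A(v)+3A(w))k$.

*Proof.* Represent a class of length $\ell$, born with size $n$, by the heights $(0,n]$. Let deaths remove heights from the top. A height $y$ removed at step $j$ has $r_j\ge y$, so it pays at least $p_\ell(y)$. A height that is never removed has $y\le1$ and $p_\ell(y)=0$. Therefore $\omega_\ell n$ exceeds the payments of the class by at most
$$\int_0^\infty(\omega_\ell-p_\ell(y))\,dy=R_\ell(\infty).$$

If the pair of the class is merged at score $r$, every height is removed by then and pays at least $p_\ell(\max(y,r))$. This lowers the bound by $R_\ell(r)$, which covers the refund.

Now sum over the classes. Their weights $\omega_\ell n$ add up to $uU$ plus the weight of all later births. ∎

### 5.3 What a step costs

**Lemma 5.** A step whose score and gain both equal $r$ costs at most $2r-2$.

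*Proof.* Every dying item is the centre or a side of a replacement. A side shared by two replacements is charged half to each. If a centre and an unshared side are both internal, the new pair on that side is internal too.

Suppose first that $r<z$, so all prices are at most $p(r)$. The sides cost at most $2rp(r)$. If the merged pair has a class, the centres less the refund cost at most
$$rp_\ell(r)-R_\ell(r)=\int_0^rp_\ell\le\int_0^rp=rp(r)-R(r).$$
Otherwise they cost nothing. The claim follows from (2).

Now let $r\ge z$. The prices are $\pi=p_2(r)\ge v+2w$, $p_3=v$ and $p_4=w$.

*Case 1: both operands are letters.* A replacement whose centre is not internal costs at most $2\pi$. If the centre is internal, each side costs at most $\max(\pi-v,v)$. Indeed, an unshared item of length two is succeeded by one of length three, a shared one costs $\pi/2$, and a longer one costs at most $v$. So every replacement costs at most
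$$m(r)=\max(3\pi-2v,\ \pi+2v),$$
a maximum that is at least $2\pi$.

We need $r\,m(r)-R_2(r)-2r+2\le0$. On $[z,z']$ the left side is convex, because $r\pi$ is affine and $R_2$ is concave. At $z$ we have $m=3v+2w$, and the left side vanishes by (2). For $r\ge z'$ we have $m=2$, and it equals $2-B\le0$.

*Case 2: the operands are a letter and a dimer, and their pair has a class.* The refund is $A(v)$. A replacement whose centre is not internal costs at most $\pi+v$.

An internal centre costs $v$. On either side of it, an unshared item whose outer token is a letter is succeeded by an item of length four. So the letter's side costs at most $\max(\pi-w,\pi/2,v)=\pi-w$, and the dimer's side at most $\max(v-w,v/2)=v-w$.

Every replacement therefore costs at most $\pi+2v-2w\le2-\gamma/r$. The step costs at most $2r-\gamma-A(v)=2r-2$.

*Case 3: all other steps.* At most one operand is a letter, so the two sides cost at most $\pi+v$. The centre can be an item only if the operands have one and three letters, and then the whole replacement costs at most $\pi+2w\le\pi+v$. By admissibility, the step costs at most
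$$r(\pi+v)\le2r-\gamma-r(v-2w)\le2r-2.\qquad∎$$

Lemmas 4 and 5 prove Theorem 3.

### 5.4 The guarantee

**Theorem 6.** With replacement counts, every greedy run on a $q$-letter corpus has $G/U\ge0.461,\ 0.475,\ 0.485,\ \frac12$ when $k\ge2Q,\ 3Q,\ 4Q,\ 9Q$, respectively. In the last case $2G-U\ge0.03\,k\mu$.

*Proof.* Apply Theorem 3 with the following parameters ($B$ and $E$ are rounded).

| $v$ | $w$ | $\kappa$ | $B$ | $E$ | $B/E$ below | $u/2$ |
|---|---|---|---|---|---|---|
| 0.383 | 0 | 0.312 | 2.0051 | 1.0086 | 2 | 0.461 |
| 0.425 | 0 | 0.2 | 2.4105 | 0.8521 | 3 | 0.475 |
| 0.455 | 0 | 0.12 | 2.9089 | 0.7288 | 4 | 0.485 |
| 0.5 | 0.04 | 0.08 | 3.2506 | 0.3974 | 8.2 | 0.5 |

For $w=0$, the last admissibility condition reads $zp(z)\ge R(z)$, which always holds. In the final row $z(v-2w)>1>A(v)$ and $E-B/9>0.03$. ∎

## 6 The matching upper bound

**The construction.** Take the alphabet $\mathbb Z_q$, integers $h\ge3$ and $2\le L\le q-2h$, and integers $m_1\ge\dots\ge m_L\ge1$. The $hq$ *blocks* are the three-letter words
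$$(x-i,\ x,\ x+h+i),\qquad x\in\mathbb Z_q,\ 1\le i\le h,$$
and $i$ is the *index* of the block. A letter pair $(a,b)$ with $b-a\in\{1,\dots,2h\}$ is a *block pair*. It lies in exactly one block. A pair with $b-a=2h+d$, where $1\le d\le L$, is a *link of level $d$*.

Draw $m_d$ arcs from block $T$ to block $T'$ whenever the last letter of $T$ and the first letter of $T'$ form a link of level $d$. Each letter starts $h$ blocks and ends $h$ blocks, so all in-degrees and out-degrees equal $h\sum_dm_d$. The graph is connected: through levels $1$ and $2$, the blocks starting with $y$ and with $y+1$ have a common in-neighbour.

Concatenate the blocks along an Euler circuit. The resulting string has $N=qh^2\sum_dm_d$ blocks, and all arcs but one appear in it as links. Two merges per block type make every block a token, so
$$\mathrm{OPT}\ge2N\qquad\text{for }k\ge2hq.\tag{3}$$

**Lemma 7 (links go first).** Let $D\le L$ and $m_{L+1}=0$. Suppose that for every $d\le D$,
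$$h^2m_d-1>\max\Bigl\{1+h\sum_{e\ge d}m_e,\ \ hm_1,\ \ h^2m_{D+1}\Bigr\}.$$
Then, under either rule, greedy's first $qD$ steps merge the links of levels at most $D$.

*Proof.* Suppose only such links have been merged, and let $d\le D$ be the lowest level with an unmerged link. All link occurrences in the string are disjoint, so this link scores at least $h^2m_d-1$. The competitors are bounded as follows.

- A block pair survives only next to an unmerged link or an end of the string. It scores at most $1+h\sum_{e\ge d}m_e$.
- A pair of a dimer and a letter determines the link and one of the two blocks it joins. It scores at most $hm_1$.
- A link of level above $D$ scores at most $h^2m_{D+1}$.

Middle letters of blocks are still single, so there are no other pairs. ∎

**Theorem 8.** For $9Q\le k\le q^3$, both $\rho(k,q)$ and $\rho^{\rm str}(k,q)$ equal $\frac12+\Theta(k/q^3)$, with absolute implied constants.

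*Proof.* *Upper bound.* The range forces $q\ge10$. Take $h=\lfloor q/3\rfloor$, $L=D=h-1$ and all $m_d=1$. By Lemma 7 greedy merges all links, saving $N-1$, and afterwards every score is at most $h$. By (3), every run under either rule has
$$\frac GU\le\frac{N+kh}{2N}=\frac12+\frac k{2qh(h-1)}.\tag{4}$$

*Lower bound.* Consider a word with $n$ letters, $t$ final greedy tokens and $b$ cuts that are not junctions. Its contribution to $2U-3G$ is
$$3t-n-2-2b\le\sum\bigl(3-\tfrac\ell2\bigr)-2b,$$
where the sum is over its final pairs and $\ell$ is their length. For $t\ge2$ this holds because the lengths sum to at most $2n-2$. For $t=1$ it is immediate.

A cut lies in at most two pairs, so the term $-2b$ cancels all non-internal pairs of length at least four. By Lemma 2 the corpus has at most $Q\mu$ pairs of length two and $q^3\mu$ of length three. It has at most $3k\mu$ internal pairs of length four and $4k\mu$ of length five. Hence
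$$2U-3G\le(2Q+\tfrac32q^3+5k)\mu\le9q^3\mu .$$

Theorem 6 gives $2G-U\ge ck\mu$ with $c=0.03$. Therefore
$$U=2(2U-3G)+3(2G-U)\le\Bigl(\frac{18q^3}{ck}+3\Bigr)(2G-U).\qquad∎$$

The factor $9$ in Theorem 6 cannot be lowered below $2$, as Appendix A shows.

**Proposition 9.** If $q\to\infty$ and $k/q^2\to\lambda\in(\frac12,2)$, then $\limsup\rho(k,q)<\frac12$.

## 7 The critical budget

**Theorem 10.** Let $k,q\to\infty$ with $k/q^2\to\lambda\in[0,\infty]$. If $\lambda\le\frac12$ then $\rho(k,q)\to c_\infty$, and otherwise $\liminf\rho(k,q)>c_\infty$. The same holds for $\rho^{\rm str}$ with $\frac25$ in place of $\frac12$. Moreover $\rho(32768,256)<0.4356$.

### 7.1 Reaching $c_\infty$

Let $h\ge64$ and $\theta=1-\frac1{h-1}$. For strings take $q=5h$, $D=2h$, $L=3h-1$ and $m_d=m\,\theta^{\min(d,2h+1)}$, where $m$ is large and clears all denominators. Then
$$\sum_{e\ge d}m_e=(h-1)m_d\qquad(d\le2h+1).$$
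Also $\theta^{h-1}\ge\frac14$, so $h\theta^{2h-1}>1$. Thus Lemma 7 applies. At $k=2hq=\frac25q^2$, greedy saves at most $N(1-\theta^{2h})$. By (3),
$$G/U\le\tfrac12(1-\theta^{2h}).\tag{5}$$

For corpora take $q=4h$ and keep only the first $2h$ levels. Replace the discarded arcs by $h(h-1)m\theta^{2h+1}$ loops at each block, and break the Euler circuit into words at every loop. Degrees and the bounds on block pairs are unchanged, and the loops produce no pairs. The proof of Lemma 7 now gives (5) at $k=2hq=\frac12q^2$. For $h=64$ the bound is $\frac12(1-(62/63)^{128})<0.4356$.

For general $k,q$ in the stated ranges, take the largest $h$ whose construction fits both the alphabet and the budget. It uses $(1-o(1))k$ steps. Gains do not increase, so the remaining steps change $G$ by a factor $1+o(1)$. The right side of (5) tends to $c_\infty$, which is a lower bound by [2, Theorem 13].

### 7.2 The structure of near-worst inputs

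We recall the tools of [2]. The *shadow* is the tokenisation obtained by replaying only those of greedy's $k$ merges that join two letters. A *window* stretches from one single letter of the shadow to the next. If it is internal, it *marks* the lowest node containing it, and that node's junction lies inside the window. An internal window is *kept* if its two end letters are also final tokens of greedy.

We use three facts [2, Lemmas 9 and 10, proof of Theorem 11, Corollary 12]. They apply to corpora by joining the words with distinct separators.

- **(S1)** $U\le2G_i+kr_{i+1}$ for $0\le i\le k$.
- **(S2)** At least $U-2G$ windows are kept. They mark distinct nodes, at most $\mu$ of each label.
- **(S3)** Wherever the word of a window occurs, the shadow has dimers at the same offsets as in the window.

Take a sequence of runs with $k\to\infty$ and $G/U\to c_\infty$. To finish Theorem 10 we show that $Q\ge(2-o(1))k$, and that $Q\ge(\frac52-o(1))k$ for strings. Measure numbers of occurrences in units of $U/k$, so that $U=k$.

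**Step 1: the gains.** By (S1), each step multiplies $U-2G_i$ by at most $1-2/k$. Its final value is $(e^{-2}+o(1))k$. Hence $U-2G_i=(e^{-2i/k}+o(1))k$, uniformly in $i$. Since gains are monotone, $g_{\lfloor tk\rfloor}\to e^{-2t}$ for each $0<t<1$. Together with (S1) at $i=k$, this gives
$$\mu\to e^{-2},\qquad k-2G=k\mu+o(k).\tag{6}$$

**Step 2: most labels look alike.** Let the *mass* $F_\tau$ count the nodes of label $\tau$, and let $P_\tau$ count its kept windows. After $i=\lfloor tk\rfloor$ steps, each label has at most $r_{i+1}<1$ intact junctions. At most $3G_i\le3tk+o(k)$ cuts are not intact. As $t$ is arbitrary, $\sum_\tau(F_\tau-1)_+=o(k)$. Since $\sum_\tau F_\tau=k$, also $\sum_\tau|F_\tau-1|=o(k)$.

By (S2) and (6), $\sum_\tau|P_\tau-\mu|=o(k)$. Call $\tau$ *typical* if $|F_\tau-1|<0.01$ and $P_\tau>0.1$. The atypical labels number $o(k)$ and have total mass $o(k)$.

**Step 3: most kept windows have two letters.** Suppose a typical label $\tau$ has a kept window containing a dimer. Let $c$ be the junction of the marked node, and let $c'$ be an adjacent cut inside the window. Then $c'$ is the junction of a proper descendant, say of label $\tau'$. The letter between $c$ and $c'$ lies in a shadow dimer.

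By (S3) the same holds in every node of label $\tau$. In each of them, a window that has $c'$ inside also has $c$ inside, so the descendant is unmarked. Therefore $F_{\tau'}\ge F_\tau+P_{\tau'}$, and $\tau'$ is atypical. Each cut has at most two neighbours, so the labels $\tau$ of this kind have at most twice the total mass of the atypical labels.

Call the remaining typical labels *plain*. All but $o(k)$ of the labels, and of the mass, is plain. The kept windows of a plain label are intact junctions, so greedy never merged the letter pair at its junctions. By (S2) and (6), at least $k\mu-o(k)$ cuts are intact at the end.

**Step 4: most steps join two letters.** Let $G'$ be the total gain of the steps that do not join two letters. A plain junction can cease to be intact only at a side of a replacement, next to a letter operand. At most $\mu$ junctions per label stay intact. Thus
$$k-k\mu-o(k)\le2G-G',$$
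and (6) gives $G'=o(k)$. Every step gains at least $\mu$, so greedy merges $k-o(k)$ distinct letter pairs.

An unmerged letter pair accounts for at most $\mu$ intact cuts, or $2\mu$ if its letters are equal. If $I$ counts the intact cuts at the end, then
$$Q\ge k+I/\mu-o(k).\tag{7}$$
With Step 3 this proves $Q\ge(2-o(1))k$.

**Step 5: strings.** Greedy erases only $o(k)$ junctions, since each of them is either not plain or counted in $G'$. Call a junction *deep* if both neighbouring cuts are junctions. A deep junction that is not intact is erased or adjacent to an erased junction, so there are $o(k)$ of these.

Deep junctions are the middle cuts of the internal intervals of length four. Each label $\tau$ has at most three sites of that length. Each site has $F_\tau$ middle cuts, of which at most $\mu$ are intact. For typical $\tau$ that is fewer than half. So there are only $o(k)$ deep junctions in all.

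An optimal token has at most two junctions that are not deep. The optimum therefore has at least $k/2-o(k)$ tokens. In a string all these tokens but one are followed by a cut. The exception is negligible, because all $k$ gains are positive and so our unit is at least one occurrence. The string thus has at least $\frac32k-o(k)$ cuts, and by (6),
$$I\ge\tfrac32k-3G-o(k)=\tfrac32k\mu-o(k).$$
Now (7) gives $Q\ge(\frac52-o(1))k$. ∎

## 8 Overlapping counts

**Theorem 11.** With overlapping counts and $k\ge650Q$, every greedy run on a $q$-letter corpus has $G\ge U/2$. For $650Q\le k\le q^3$, the worst ratio on corpora and on strings is $\frac12+\Theta(k/q^3)$.

*Proof.* Assume $\mu>0$ and use it as the unit. Take $v=\frac12$ and $w=0.0004$. These are admissible, with $u=1$ and $B<8.86$. We bound the surplus $2g_j-C_j$ of each step.

- A step with different operands has surplus at least $2$, by Lemma 5.
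- There are at most $Q$ self steps on letters or dimers. The estimates in Lemma 5 bound the cost of each of their replacements by $2$, so their surplus is nonnegative.
- A self step on a longer symbol kills only items of length four, at its sides. Its surplus is at least $2(1-w)g_j$, where $g_j\ge\frac12$.

Call a step of the last kind *weak* if $g_j<1$. If it merges $(Z,Z)$, the step that created $Z$ had gain at least $r_j\ge1$, so that step is not weak. Different weak steps have different symbols $Z$. Hence at most $k/2$ steps are weak, and the surpluses total at least $\frac32(1-w)k-2Q$.

Since $2A(v)+3A(w)<1.4814$, Lemma 4 gives, in the original units,
$$2G-U\ge(0.018k-10.86Q)\mu\ge0.001\,k\mu .$$
The proof of Theorem 8 now applies with $c=0.001$. ∎

## 9 Beyond cubic budgets

**Theorem 12.** Fix $\alpha\ge64$, and let $k=\lfloor q^\alpha\rfloor$ with $q\to\infty$. Under either rule, every limit point of the worst ratio on corpora lies between $1-2/\alpha$ and $1-2/\alpha+O(\alpha^{-3/2})$.

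The lower bound is (1) with $M=\lceil\alpha\rceil-1$ and is due to [1]. The new part is the construction in Appendix B. It makes greedy cut each word into tokens of about $\alpha/2$ letters in many different alignments, which hides the repetitions that the optimum exploits.

## 10 Related work

**Counting and potentials.** Lemma 2(b) is the bound of Charikar et al. [3] on the distinct factors generated by a small grammar. Lemma 2(a) is also used in [1]. Assigning heights to lost junctions and integrating a price over them comes from the proof of [2, Proposition 20(c)], which tracks pairs of letters. Our accounting adds the longer pairs that merges create, and this lets it handle optimal tokens of every length.

**Bad inputs.** Making one greedy merge block two optimal ones is the mechanism of [4], which [2] also credits to Yang [5]. Three-letter blocks and Euler circuits both appear in [1]. That paper also studies a different algorithm, GreedTok, on $k^c$ letters with $\frac13<c<\frac12$, and places its asymptotic ratio in $[\frac12-\frac1{6e},\frac12]$. Theorems 8 and 11 give the exact value for BPE in that range.

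**A different algorithm.** EvenOdd [4, Theorem 4] achieves $\frac12$ on every alphabet using partial merges. By Theorem 6, BPE itself matches that guarantee once $k\ge9Q$.

## 11 Limitations and open problems

**The threshold for one half.** For replacement counts, the least asymptotic $C$ such that $k\ge Cq^2$ guarantees $\frac12$ lies between $2$ and $8.2$. We do not determine it, nor the curve from $c_\infty$ to $\frac12$.

**Bytes and fixed alphabets.** For $q=256$, (4) gives only $\frac12+k/3{,}655{,}680$, so a gap remains at the budgets of Theorem 6. The constant $650$ is too large to say anything about current byte-level vocabularies under overlapping counts. Theorem 12 lets $q$ grow, and it does not settle the leading constant on a fixed alphabet.

**What the model covers.** We assume fresh symbols and a trainer that takes all $k$ steps. Savings are measured on the training corpus.

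## Appendix A: Proof of Proposition 9

Fix a large integer $M$ and put $J=\lfloor\lambda M\rfloor-4$. Implied constants may depend on $M$. Build the string of Section 6 with $h=\lfloor q/M\rfloor$, $L=D=q-2h$ and $m_d=m(1-2/h)^d$, where $m$ is large and clears all denominators. Then $h\sum_{e\ge d}m_e\le h^2m_d/2$ and $m_L=\Theta(m)$.

Put $f=\lfloor h^2m_L/(4J)\rfloor$. For every two blocks $abc$ and $a'b'c'$ of the same index such that $ca'$ is a link of level at most $J$, add $f$ copies of the word $bca'b'$. There are $Jhq$ such words. Each is determined by its first three letters, and also by its last three.

A block pair gains at most $Jf\le h^2m_L/4$ occurrences. While only links are merged, a pair of a dimer and a letter scores at most $f+hm=(1+o(1))f$. The argument of Lemma 7 shows that all $qL$ links go first, and every later score is at most $(1+o(1))f$. Hence
$$G\le N+Jhqf+(1+o(1))(k-qL)_+f .$$

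The optimum can build all blocks, all pairs $bc$ in the added words, and then the added words. This takes $(J+3)hq\le k$ partial merges and saves $U_0=2N+3Jhqf=O(fq^2)$. Therefore
$$U_0-2G\ge\Bigl(\frac JM-2\bigl(\lambda-1+\tfrac2M\bigr)_+-o(1)\Bigr)fq^2 .$$
Since $\lambda<2$, the coefficient is positive for large $M$. So $G/U\le G/U_0$ stays below $\frac12$ by a constant. ∎

## Appendix B: The construction for Theorem 12

**Parameters.** Choose a power of two $t$ with $\sqrt\alpha/4<t\le\sqrt\alpha/2$. Put $b=\lfloor\alpha/(2t)\rfloor+1$ and $\Lambda=bt$, so that $\alpha/2<\Lambda\le\alpha/2+t<\alpha$. Divide the positions $1,\dots,(t+1)\Lambda$ into *periods* of length $b$.

Each position $i$ will have an exponent $e_i\in(\alpha/(2\Lambda),1)$. The *size* $e(I)$ of an interval is the sum of its exponents.

**A process on intervals.** Start from single positions and repeatedly join the two adjacent intervals of least total size. First run this process on a cycle of $b$ positions, with exponents in the given range that are linearly independent over $\mathbb Q$, until two arcs remain. Open the cycle at one of the two remaining cuts and repeat its exponents in every period. Then add $\eta i$ to the exponent of position $i$, where $\eta>0$ is so small that it only breaks ties. Distinct intervals now have distinct sizes, and former ties favour the leftmost interval.

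On any $t^2$ consecutive periods, the process first imitates the cycle in each period, leaving two intervals per period. It then joins these into whole periods from left to right. After that it repeatedly doubles the intervals from left to right. So it reaches $t$ intervals of length $\Lambda$. All joins up to that point have size below $\Lambda$, and all further joins have size above $\alpha$.

**The corpus.** Give position $i$ its own $\lfloor q^{e_i}\rfloor$ letters. For large $q$ this uses at most $q$ letters in all. Draw $n=\lfloor k/t\rfloor$ independent uniform words on these positions. For each word and each *shift* $0\le j<t$, put the factor on periods $j+1,\dots,j+t^2$ into the corpus. The total length is $Z=nt^2\Lambda$. No equal symbols are ever adjacent, so the two ranking rules agree.

There are constantly many intervals and polynomially many patterns on them. By the Chernoff and Markov inequalities, we can fix a sample in which, for every interval $I$:

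- every pattern on $I$ occurs in at most $2nq^{-e(I)}+\log^2q$ words;
- if $e(I)\le\Lambda$, every pattern on $I$ occurs in at least $\frac12nq^{-e(I)}$ words;
- if $e(I)>\alpha$, all but $o(n)$ words have a pattern on $I$ that no other word shares.

**Greedy.** We claim that greedy follows the process in every shift. Suppose it has so far, and let $I$ be the smallest interval available for joining in any shift, with $e(I)\le\Lambda$. Each pair on $I$ scores at least $\frac12nq^{-e(I)}$. Every other pair, including one created while pairs on $I$ are merged, lies on an interval of larger size. It scores at most $t$ times its pattern count, which is less for large $q$. So greedy merges all pairs on $I$ before any other, which proves the claim.

After $O(q^\Lambda)=o(k)$ steps, every corpus word has $t$ tokens. Two cuts erased by the same later step must lie between the same pair of symbols at this moment. Such a pair determines its shift and covers an interval of size above $\alpha$. By the third property, all but $o(k)$ of the remaining cuts can therefore be erased only one per step. Hence
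$$G\le Z-nt^2+k+o(k)=Z\Bigl(1-\frac1\Lambda+\frac1{t\Lambda}+o(1)\Bigr).$$

**The comparator.** Periods $t+1,\dots,t^2$ form a core common to all shifts of a sampled word. Cut each corpus word into a prefix, the $t-1$ pieces of length $\Lambda$ of the core, and a possibly empty suffix. Every piece has at most $\Lambda$ letters, so $O(q^\Lambda)$ partial merges build all of them letter by letter. Another $t-2$ merges per sampled word assemble its core.

This takes $n(t-2)+o(k)\le k$ merges and leaves at most three tokens per corpus word. Thus $U\ge Z(1-3/(t\Lambda))$. Since $1/\Lambda=2/\alpha-O(\alpha^{-3/2})$ and $t\Lambda=\Theta(\alpha^{3/2})$, the ratio is at most $1-2/\alpha+O(\alpha^{-3/2})+o(1)$. ∎
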